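# A short proof of the extreme value laws of the block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block model, the fitness of a sequence is the mean of independent block fitnesses, so sequences that share a block are correlated. We give a short rigorous proof of the limit laws found by Jain for the fittest mutant, when the number of blocks is fixed and the block length $\ell$ diverges. For one mutation and a parent distribution with classical extreme value scaling, the limit is the law for independent variables if the scale factor diverges, and the parent distribution if it vanishes. For two blocks and an odd number $D=o(\ell)$ of mutations, the Fréchet class is preserved, and so is the Weibull class if $D\ge3$. An exponential parent gives an incomplete gamma law for one mutation and, for two blocks, a product of Bessel functions for all odd $D\le\ell$. The densities converge in $L^1$ whenever those of the independent problem do. The main step is to pool the losing mutation classes into a single sample, which avoids approximating a long product of integrals.

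## I. INTRODUCTION

The largest values of an independent and identically distributed (i.i.d.) sample are well understood [1,2]. Let $X_n^{(k)}$ be the $k$th largest of $n$ variables with density $p$ and cumulative distribution $q$. Its density is

$$
n\binom{n-1}{k-1}\,p(x)\,[1-q(x)]^{k-1}q(x)^{n-k}. \tag{1}
$$

For the usual parent distributions and fixed $k$, there are constants $a_n>0$ and $b_n$ such that

$$
\frac{X_n^{(k)}-b_n}{a_n}\longrightarrow Y^{(k)},\qquad \text{where } Y^{(k)} \text{ has density } F^{(k)}=\frac{|\tau'|\,\tau^{k-1}e^{-\tau}}{(k-1)!}. \tag{2}
$$

We omit the superscript when $k=1$, so that $Y$ has cumulative distribution $\Phi=e^{-\tau}$. The function $\tau$ has one of three forms, listed here with a standard example of each ($\gamma,\nu,\delta>0$):

1. Fréchet: $\tau(y)=y^{-\gamma}$ for $y>0$. An example is $p(f)=\gamma f^{-1-\gamma}e^{-f^{-\gamma}}$, with $b_n=0$ and $a_n=n^{1/\gamma}$.
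2. Weibull: $\tau(y)=(-y)^\nu$ for $y<0$. An example is $p(f)=\nu(1-f)^{\nu-1}$ on $(0,1)$, with $b_n=1$ and $a_n=n^{-1/\nu}$.
3. Gumbel: $\tau(y)=e^{-y}$. An example is $p(f)=\delta f^{\delta-1}e^{-f^\delta}$, with $b_n=(\ln n)^{1/\delta}$ and $a_n=\delta^{-1}(\ln n)^{1/\delta-1}$.

In each example, $n[1-q(b_n+a_ny)]$ and its derivative tend to $\tau(y)$ and $\tau'(y)$. By (1) the densities in (2) then converge pointwise, and by Scheffé's lemma they converge in $L^1$.

Correlations can preserve these laws or change them. Both outcomes occur for stationary Gaussian sequences [2], and other laws arise for equally correlated variables [3], logarithmically correlated potentials [4] and polymers on trees [5]. The same question comes up in evolution, because the dynamics of a very large population is governed by the fittest sequence at each mutational distance [6].

For the block model of Perelson and Macken [7], Jain, Dasgupta and Das [8] studied this question with an exponential parent. Jain [9] simplified their calculation, corrected one factor in it, and extended the analysis to all three classes. Her argument writes the distribution of the maximum as a product of convolution integrals, inserts (2) into each integral, and then looks for a scaling variable in the resulting product. The errors are not estimated, although the number of factors grows with the number of mutations.

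Here we prove the limit laws of [9] by comparing random variables directly. In the Fréchet and Weibull classes, a single pair of mutation classes supplies the maximum. All its competitors are bounded at once by the maximum of one pooled i.i.d. sample, so no integral or product is needed. For the exponential parent, one substitution of variables makes the proposed formulas exact, and the cost of that substitution is explicit.

Several ingredients are borrowed. The reduction to class maxima is used in [8,9], and separating a common term from an i.i.d. maximum goes back at least to Berman [3]. Lemma 1 below is a version of Slutsky's theorem, and Lemma 2 is the identity behind max-stability [2]. The dominance of one large term is familiar for heavy tails [10]. Lemma 3 is a weak form of a bound of Dümbgen, Samworth and Wellner [11] and uses their density ratio method. All three lemmas are proved here.

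Section II describes the model. The main theorem consists of statements (i)–(iii) of Sec. III A, for one mutation, and (i)–(iii) of Sec. III B, for several mutations. Section III C treats two further regimes that the theorem does not need, and Sec. IV concludes.

## II. BLOCK MODEL AND MUTATION CLASSES

A binary sequence of length $B\ell$ is cut into $B\ge2$ blocks of length $\ell$. Each of the $2^\ell$ block configurations receives an independent nonnegative fitness with density $p$, which it keeps in every position. The fitness of the sequence is the mean over its blocks. Mutations are counted from the sequence of zeros, and all limits are taken as $\ell\to\infty$ with $B$ fixed.

Let *class $d$* be the set of $s_d=\binom{\ell}{d}$ configurations with $d$ ones, and let $M_d$ be their largest fitness. The $M_d$ are independent, and $M_d$ has the law of $X_{s_d}$. We write $f_0=M_0$.

A single mutation moves one block from class 0 to class 1. The $k$th largest of the $\ell$ resulting fitness values therefore satisfies

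$$
Bw^{(k)}=(B-1)f_0+X_\ell^{(k)}, \tag{3}
$$

with independent terms on the right.

For $B=2$ and $D=2m+1\le\ell$ mutations, the two blocks lie in classes $d$ and $D-d$ and can be chosen separately. The largest fitness $w$ therefore satisfies

$$
2w=\max_{0\le d\le m}\,(M_d+M_{D-d}). \tag{4}
$$

Since $D$ is odd, each class $0,\dots,D$ belongs to exactly one pair. We allow $D$ to depend on $\ell$. The range $D>\ell$ reduces to this one on exchanging zeros and ones.

Finally, we pool the classes below $j$ and set

$$
R_j=\max_{d<j}M_d,\qquad t_j=s_0+\dots+s_{j-1}.
$$

Then $R_j$ is the maximum of $t_j$ i.i.d. variables. For $1\le d\le j$ we have $s_{d-1}/s_d\le\rho:=j/(\ell-j+1)$, and hence

$$
\frac{t_j}{s_j}\le\rho+\rho^2+\dots\longrightarrow0\qquad\text{if } 1\le j=o(\ell). \tag{5}
$$

## III. DISTRIBUTION OF THE FITTEST MUTANT

Let $\Delta(V,V')=\sup_A|\Pr(V\in A)-\Pr(V'\in A)|$ be the total variation distance, which is half the $L^1$ distance between the densities. It is at most $\Pr(V\ne V')$, it cannot increase when the same function is applied to both variables, and it is subadditive over independent coordinates.

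Reference [9] does not specify a mode of convergence, and we use total variation. Thus, for densities, $P\simeq P'$ means $\int|P(w)-P'(w)|\,dw\to0$. Whenever (2) is assumed, it is assumed in the same sense, as it holds for the three examples above. If (2) is known only in distribution, the same proofs give convergence in distribution, with Slutsky's theorem in place of Lemma 1.

**Lemma 1.** *Let $V_\ell\to V$ in total variation, where $V$ has a density $g$. If $Z_\ell$ is independent of $V_\ell$ and tends to zero in probability, then $V_\ell+Z_\ell\to V$ in total variation.*

*Proof.* Conditioning on $Z_\ell$ gives $\Delta(V_\ell+Z_\ell,V)\le\Delta(V_\ell,V)+\mathbb E\,\omega(Z_\ell)$, where $\omega(z)=\frac12\int|g(x-z)-g(x)|\,dx$. The function $\omega$ is bounded, and it tends to zero as $z\to0$ because translation is continuous in $L^1$. ∎

**Lemma 2.** *Assume (2) for $k=1$, and let $n\to\infty$. Then $\Pr(X_{n'}\le b_n+a_ny)$ tends to 1 if $n'/n\to0$ and $\Phi(y)>0$. It tends to 0 if $n'/n\to\infty$ and $\Phi(y)<1$.*

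*Proof.* The probability equals $[q(b_n+a_ny)^n]^{n'/n}=[\Phi(y)+o(1)]^{n'/n}$. ∎

**Lemma 3.** *For $1\le k<n$, let $T$ be $n$ times the $k$th smallest of $n$ independent uniform variables on $(0,1)$. Let $G_k$ have density $x^{k-1}e^{-x}/(k-1)!$ on $x>0$. Then $\Delta(T,G_k)\le k/n$.*

*Proof.* On $(0,n)$, the density of $T$ divided by that of $G_k$ is $\frac{n!}{(n-k)!\,n^k}\,e^x(1-x/n)^{n-k}$. This is largest at $x=k$. Since $e\le(1+1/j)^{j+1}$, its value there is

$$
\prod_{j=n-k}^{n-1}e\,(1+1/j)^{-j}\le\prod_{j=n-k}^{n-1}(1+1/j)=\frac n{n-k}.
$$

Hence $\Pr(G_k\in A)\ge(1-k/n)\Pr(T\in A)$ for every $A$. ∎

### A. Sequences with one mutation

Let $P^{(k)}$ be the density of $w^{(k)}$, and put $Y_\ell=(X_\ell^{(k)}-b_\ell)/a_\ell$. Equation (3) becomes

$$
Bw^{(k)}-b_\ell=(B-1)f_0+a_\ell Y_\ell ,
$$

and the three cases differ in which term dominates. They are Eqs. (10), (12) and (14) of [9].

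**(i)** *If (2) holds and $a_\ell\to\infty$, then*

$$
P^{(k)}(w)\simeq\frac B{a_\ell}\,F^{(k)}\!\left(\frac{Bw-b_\ell}{a_\ell}\right). \tag{6}
$$

Divide by $a_\ell$ and apply Lemma 1 with $V_\ell=Y_\ell$ and $Z_\ell=(B-1)f_0/a_\ell$. ∎

**(ii)** *If (2) holds and $a_\ell\to0$, then*

$$
P^{(k)}(w)\simeq\frac B{B-1}\,p\!\left(\frac{Bw-b_\ell}{B-1}\right). \tag{7}
$$

Divide by $B-1$ and apply Lemma 1 with $V_\ell=f_0$ and $Z_\ell=a_\ell Y_\ell/(B-1)$. ∎

Among the examples, (6) covers the power laws and $\delta<1$, while (7) covers the bounded parents and $\delta>1$. If $a_\ell\to a\in(0,\infty)$, both terms survive, and $Bw^{(k)}-b_\ell$ converges in distribution to $(B-1)f_0+aY^{(k)}$. The exponential parent is of this kind.

**(iii)** *Let $p(f)=e^{-f}$ and $k=o(\ell)$. With $u=Bw-\ln\ell$ and $c=1/(B-1)$,*

$$
P^{(k)}(w)\simeq Bc\,\frac{e^{-cu}}{(k-1)!}\,\Gamma(k-c,e^{-u}), \tag{8}
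$$

*where $\Gamma(s,z)=\int_z^\infty x^{s-1}e^{-x}dx$. The total variation error is at most $k/\ell$.*

If $f$ is exponential, then $e^{-f}$ is uniform. So by (3), $Bw^{(k)}-\ln\ell=(B-1)f_0-\ln T$, with $T$ as in Lemma 3 for $n=\ell$. Replacing $T$ by $G_k$ costs at most $k/\ell$. Given $G_k=x$, the density of $(B-1)f_0-\ln x$ at $u$ is $c\,e^{-cu}x^{-c}$ if $x>e^{-u}$, and zero otherwise. Averaging over $x$ and multiplying by $du/dw=B$ gives (8). ∎

### B. Sequences with several mutations

Now let $B=2$ and $D=2m+1\le\ell$, and let $P$ be the density of $w$ in (4).

A single pair needs no further work. Suppose that (2) holds for $k=1$, that $1\le d\le m$, and that $n,n'$ denote $s_d,s_{D-d}$ in either order. Both sizes are at least $\ell$. If $a_{n'}/a_n\to0$, Lemma 1 shows that $(M_d+M_{D-d}-b_n-b_{n'})/a_n\to Y$, which is Eq. (22) of [9]. The next three statements concern the maximum over all pairs and are Eqs. (25), (28) and (33) of [9].

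**(i)** *Let (2) hold for $k=1$ with a Fréchet limit and $b_n=0$. If $D=o(\ell)$, then*

$$
P(w)\simeq\frac2{a_{s_D}}\,F\!\left(\frac{2w}{a_{s_D}}\right). \tag{9}
$$

Put $n=s_D$. By (5) and Lemma 2, $R_D/a_n\to0$ in probability, whereas $M_D/a_n\to Y>0$. Every pair other than $(0,D)$ has sum at most $2R_D$. Hence $2w=M_D+M_0$ with probability tending to one. Since $0\le M_0\le R_D$, Lemma 1 gives $(M_D+M_0)/a_n\to Y$. ∎

**(ii)** *Let the block fitnesses be at most 1, and let (2) hold for $k=1$ with a Weibull limit and $b_n=1$. If $3\le D=o(\ell)$, then*

$$
P(w)\simeq\frac2{a_{s_m}}\,F\!\left(\frac{2(w-1)}{a_{s_m}}\right). \tag{10}
$$

Put $n=s_m$. We have $t_m/n\to0$ by (5), and $s_{m+1}/n=(\ell-m)/(m+1)\to\infty$. Since $0<\Phi(y)<1$ for all $y<0$, Lemma 2 gives

$$
\frac{R_m-1}{a_n}\to-\infty,\qquad\frac{M_{m+1}-1}{a_n}\to0
$$

in probability. The second limit and Lemma 1 give $(M_m+M_{m+1}-2)/a_n\to Y$. Every other pair has sum at most $R_m+1$. By the first limit, $2w=M_m+M_{m+1}$ with probability tending to one. ∎

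**(iii)** *Let $p(f)=e^{-f}$, and put $W_d=s_ds_{D-d}\,e^{-2x}$. Uniformly over odd $D\le\ell$, the law of $w$ is within $o(1)$ in total variation of the law with cumulative distribution*

$$
\mathcal P(x)=\left[e^{-W_0}-W_0\,\Gamma(0,W_0)\right]\prod_{d=1}^m2\sqrt{W_d}\,K_1\!\left(2\sqrt{W_d}\right), \tag{11}
$$

*where $K_1$ is the modified Bessel function of the second kind. For $D<\ell$ the distance is at most $4/\ell$.*

The variable $U_d=e^{-M_d}$ is the least of $s_d$ uniform variables, and (4) reads

$$
e^{-2w}=\min_{0\le d\le m}U_dU_{D-d}.
$$

Define $w^*$ by replacing $U_d$ with $E_d/s_d$ for $1\le d\le D$, where the $E_d$ are independent unit exponentials, independent of the $U_d$. For $D<\ell$, Lemma 3 with $k=1$ gives

$$
\Delta(w,w^*)\le\sum_{d=1}^{\ell-1}\frac1{s_d}\le\frac2\ell+\frac{\ell-3}{\binom\ell2}\le\frac4\ell\qquad(\ell\ge3). \tag{12}
$$

For $\ell=2$ the bound is trivial. For $D=\ell$, (12) accounts for every replacement except that of $U_\ell$, which changes $U_0U_\ell$ into $U_0E_\ell$. These two products are positive and their laws do not depend on $\ell$, while the competing product $E_1E_{\ell-1}/\ell^2$ tends to zero in probability. So this last replacement changes the minimum with probability $o(1)$.

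It remains to identify the law of $w^*$. The event $w^*\le x$ is the intersection of the independent events $U_0E_D\ge W_0$ and $E_dE_{D-d}\ge W_d$ for $1\le d\le m$. Conditioning on one exponential in each gives

$$
\Pr(U_0E_D\ge W)=\int_W^\infty\Big(1-\frac Wz\Big)e^{-z}dz=e^{-W}-W\,\Gamma(0,W),
$$

$$
\Pr(E_dE_{D-d}\ge W)=\int_0^\infty e^{-z-W/z}dz=2\sqrt W\,K_1(2\sqrt W),
$$

the last step being the standard integral for $K_1$ [12]. Thus $w^*$ has exactly the distribution (11). ∎

For fixed $D$ we have $W_d/W_0\to\binom Dd$. Hence $2w-\ln s_D$ has a limit law, whose cumulative distribution at $u$ is (11) with $W_d=\binom Dde^{-u}$.

This completes the proof of the main theorem.

### C. Two further regimes

Reference [9] also comments on regimes for which it derives no law. The same comparisons settle two of them, with a partly different outcome. We keep $B=2$ and $D=2m+1$.

*Case a. Power laws with many mutations.* A new law is anticipated in [9] when $D$ is of order $\ell$, but the Fréchet law persists. Take a parent as in III B (i), let $D\to\infty$ with $D\le\ell$, and put $n=t_{D+1}$. We claim that $2w/a_n\to Y$ in distribution.

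Indeed, $R_{D+1}/a_n\to Y$, and

$$
0\le2w-R_{D+1}\le\max_{d\le m}\min(M_d,M_{D-d}).
$$

For $\epsilon>0$ we have $n[1-q(\epsilon a_n)]\le-\ln q(\epsilon a_n)^n\to\epsilon^{-\gamma}$. The right side above therefore exceeds $\epsilon a_n$ with probability at most

$$
\sum_{d\le m}s_ds_{D-d}\,[1-q(\epsilon a_n)]^2=O(s_m/n).
$$

If $D\le\ell/2$, then $n\ge s_m+\dots+s_D\ge(m+2)s_m$. Otherwise $n\ge2^{\ell-1}$ and $s_m=O(2^\ell/\sqrt\ell)$. In both cases $s_m/n\to0$, which proves the claim.

*Case b. The parent $\delta f^{\delta-1}e^{-f^\delta}$ with $\delta\ne1$ and fixed $D\ge3$.* Here [9] suggests that the one-mutation law fails. Since $M_d^\delta$ is the maximum of $s_d$ unit exponentials, $M_d/(\ln\ell)^{1/\delta}\to d^{1/\delta}$ in probability. With probability tending to one, the winning pair is therefore the one that maximises $d^{1/\delta}+(D-d)^{1/\delta}$.

For $\delta<1$, strict convexity selects $(0,D)$. As $a_{s_D}\to\infty$, Lemma 1 gives $(2w-b_{s_D})/a_{s_D}\to Y$, so the Gumbel law survives.

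For $\delta>1$, strict concavity selects $(m,m+1)$, and the law does change:

$$
\frac{2w-b_{s_m}-b_{s_{m+1}}}{a_{s_m}}\longrightarrow Y+\Big(1+\frac1m\Big)^{1/\delta-1}Y'
$$

in distribution, where $Y$ and $Y'$ are independent Gumbel variables.

## IV. CONCLUSIONS

The limit laws of [9] follow from the identities (3) and (4) once the dominant terms are identified. With one mutation, the scale factor decides between the shared block and the mutated block. With two blocks and odd $D=o(\ell)$, the most unequal pair of classes wins in the Fréchet class and the most nearly equal pair wins in the Weibull class. Pooling bounds all the other pairs together, so a growing $D$ needs no additional argument. For the exponential parent no pair is singled out, and the total error over all classes is controlled by the sum of reciprocal binomial coefficients in (12).

We have not treated even $D$, several mutations on more than two blocks, bounded parents with $D$ of order $\ell$, or non-exponential Gumbel parents with growing $D$. No limit law is derived in [9] for these cases either.

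## REFERENCES

[1] H. A. David and H. N. Nagaraja, *Order Statistics* (Wiley, New York, 2003).

[2] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, Berlin, 1983).

[3] S. M. Berman, Equally correlated random variables, Sankhyā A **24**, 155 (1962); Limiting distribution of the maximum term in sequences of dependent random variables, Ann. Math. Statist. **33**, 894 (1962).

[4] D. Carpentier and P. Le Doussal, Phys. Rev. E **63**, 026110 (2001).

[5] D. S. Dean and S. N. Majumdar, Phys. Rev. E **64**, 046121 (2001).

[6] K. Jain and J. Krug, Evolutionary trajectories in rugged fitness landscapes, J. Stat. Mech. P04008 (2005).

[7] A. S. Perelson and C. A. Macken, Protein evolution on partially correlated landscapes, Proc. Natl. Acad. Sci. USA **92**, 9657 (1995).

[8] K. Jain, A. Dasgupta and G. Das, Exact and limit distributions of the largest fitness on correlated fitness landscapes, J. Stat. Mech. L10001 (2009).

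[9] K. Jain, Extreme value distribution for weakly correlated fitnesses in block model, arXiv:1009.1459 (2010).

[10] P. Embrechts, C. Klüppelberg and T. Mikosch, *Modelling Extremal Events for Insurance and Finance* (Springer, Berlin, 1997).

[11] L. Dümbgen, R. J. Samworth and J. A. Wellner, Bounding distributional errors via density ratios, arXiv:1905.03009, Theorem 4 and Corollary 7.

[12] I. S. Gradshteyn and I. M. Ryzhik, *Table of Integrals, Series, and Products* (Academic Press, New York, 1980), formula 3.324.1.
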